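# Single Index Bandits without Knowing the Context Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

In a single index bandit, the mean reward of an arm is an unknown function of an unknown projection of its features. For non-monotone Lipschitz links, Dey, Bhore and Ghosh obtain the optimal regret exponent $2/3$. They assume that the arms are i.i.d., that the learner knows their density, and that the link has a non-zero average derivative. We determine when an efficient learner can do without these assumptions.

Let an adaptive adversary choose the law of the arms in every round and keep it hidden, subject to sub-Gaussian tails and bounded Fisher information in every direction. For any non-degenerate Lipschitz link with $k$ indices, we give a polynomial-time algorithm with regret
$$\tilde{\mathcal O}\big(T^{(k+1)/(k+2)}+d^{1/3}T^{2/3}+\mathrm{poly}(d)\big).$$
The exponent of $T$ is optimal, and the number of arms enters only logarithmically.

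We also prove two computational lower bounds. If the Fisher information is bounded only coordinate by coordinate, as in earlier work, then knowing the density is necessary: under a standard lattice assumption, no efficient policy without it has regret $\mathrm{poly}(d)\,T^{1-c}$. Moreover, the degree of our additive $\mathrm{poly}(d)$ term is optimal, up to a constant factor, for statistical query estimators of the index.

## 1 Introduction

A single index model writes a mean response as $f(x^\top\theta_*)$, with both the direction $\theta_*\in\mathbb R^d$ and the link $f$ unknown. A multi-index model allows $k$ directions. These models avoid the misspecification of a generalized linear model, and their nonparametric part has low dimension. The main algorithmic task is to find the directions, which is a non-convex problem.

Kang et al. [17] introduced the bandit version, in which $K$ arms are drawn independently from a density $p$ in each round. For non-monotone links and Gaussian arms they proved regret $\tilde{\mathcal O}(T^{3/4})$. Dey, Bhore and Ghosh [4] improved this to $\tilde{\mathcal O}(d^2T^{2/3})$ for general $p$, and showed that the exponent $2/3$ is optimal. Both papers find the direction through Stein's identity
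$$\mathbb E[y\,S(x)]=\mu^*\theta_*,\qquad S=-\nabla\log p,\qquad \mu^*=\mathbb E f'(x^\top\theta_*).$$

This identity imposes three restrictions. The learner must be able to evaluate the score $S$ of a $d$-dimensional density. The law of the arms cannot change in an unknown way. Finally, $\mu^*$ must be non-zero, which excludes $f(z)=-|z|$ under a symmetric law.

It is suggested in [4] that the density can be learned from logged data. That paper leaves the case $\mu^*=0$ and the multi-index case open, and [17] leaves adversarial arms open. Multi-index bandits have since been treated in [5], for monotone links and i.i.d. contexts, with known anchor coordinates and a linear conditional mean. This leads to our question:

> *When can an efficient learner attain the optimal regret for a general link without knowing how the arms are distributed?*

The answer depends on the Fisher information of the arms. A bound in every direction suffices, even against an adaptive adversary. A bound on every coordinate does not suffice, even for i.i.d. arms.

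### 1.1 Summary of contributions

*Optimal regret without the score.* Our algorithm, `ScoreFree-UCB`, attains the optimal exponent $(k+1)/(k+2)$ in polynomial time (Theorem 3). It never evaluates or estimates a density. It allows $\mu^*=0$, and the link need only be Lipschitz. In particular, it handles adversarial arms perturbed by Gaussian noise (Corollary 5), the smoothed model of Kannan et al. [18].

*Index estimation.* For $k=1$, after a polynomial burn-in, the exploration phase finds the direction at the parametric rate $\tilde{\mathcal O}(\sqrt{d/n})$ (Theorem 4). The design may depend on past responses.

*Necessity of the density in the earlier model.* Under the assumptions of [4], withholding the density raises the regret exponent of efficient policies from $2/3$ to $1$, assuming lattice hardness (Theorem 6). Polynomially many logged contexts do not help.

*The degree of the burn-in.* Our additive term is $d^{\mathcal O(M/\mu^2)}$, where $M$ bounds the Fisher information and $\mu$ is the signal strength. Statistical query estimators need complexity $d^{\Omega(M/\mu^2)}$ (Theorem 7).

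#### 1.1.1 Novelty and Technical Challenges

We use Stein's identity only in the analysis. It shows that any good $L^2$ predictor of the reward has a large derivative along every relevant direction (Lemma 2). Polynomial regression followed by an eigendecomposition therefore finds the directions roughly. We repeat this on the orthogonal complement of the directions already found. Each repetition halves the error while the polynomial degree stays fixed.

The second challenge is to pass from constant accuracy to the parametric rate. A Lipschitz link admits no useful Taylor expansion. We instead average over small translations of the arms, which barely change their law. This smooths the link inside the expectation.

The third challenge is adaptivity. We centre each arm within a small cell, and the adversary can correlate the cell means with past noise. Bounded Fisher information forces neighbouring cells to have similar means. A multiscale argument then shows that the correlation is harmless.

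### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for matrix norms, and $\|\cdot\|$ for the $L^2$ norm under the law in question. The projections onto a subspace $W$ and its complement are $P_W$ and $P_W^\perp$.

In the upper bounds, constants $C,c>0$ depend only on the parameters $(k,\kappa,M,\sigma,\mu)$ defined below, and $C_k$ depends only on $k$. The notation $\tilde{\mathcal O}$ hides a factor $C\log^C(dKT)$.

## 2 Setup and Preliminaries

The mean reward of an arm $x\in\mathbb R^d$ is
$$F(x)=f(U^\top x).$$
Here $U\in\mathbb R^{d\times k}$ has orthonormal columns, and $f:\mathbb R^k\to\mathbb R$ is $1$-Lipschitz with $|f(0)|\le1$. Both are unknown.

In round $t$, an adversary who has seen all earlier arms, actions and rewards chooses a joint law for $x_{t,1},\dots,x_{t,K}$. The learner sees these arms, but not their law. It selects $x_t=x_{t,a_t}$ and observes $y_t=F(x_t)+\eta_t$. Its regret is
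$$R_T=\sum_{t=1}^T\Big(\max_aF(x_{t,a})-F(x_t)\Big).$$
Let $\mathcal D_t$ be the conditional law of a uniformly chosen arm in round $t$, given the past.

**Assumption 1 (Noise).** Given the past, the current arms and $a_t$, the noise satisfies $\mathbb Ee^{\lambda\eta_t}\le e^{\sigma^2\lambda^2/2}$ for all $\lambda\in\mathbb R$.

### 2.1 Stein's Identity and Regular Laws

**Definition (Regular law).** Let $\kappa,M\ge1$. The class $\mathcal P(\kappa,M)$ consists of the laws with a positive $C^1$ density $p$ such that, for every unit vector $v$,
$$\|v^\top X\|_{L^s}\le\kappa\sqrt s\quad(s\ge2),\qquad \mathbb E\,(v^\top S(X))^2\le M,$$
where $S=-\nabla\log p$.

**Lemma 1.** *The class $\mathcal P(\kappa,M)$ is convex. Every law in it has the following properties.*

*(a) If $g\in L^2$ is locally absolutely continuous on lines parallel to $v$, and $\partial_vg\in L^1$, then $\mathbb E\,\partial_vg=\mathbb E[g\,v^\top S]$.*

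*(b) For all $v$, $\int|p(x+v)-p(x)|\,dx\le\sqrt M|v|$.*

### 2.2 Signal Strength

**Definition (Signal strength).** With $Z=U^\top X$ and $X\sim\mathcal D$, put
$$\mu(f,\mathcal D)=\inf_{|u|=1}\ \sup_\phi\ \mathbb E\big[\phi(Z)\,u^\top\nabla f(Z)\big],$$
where $\phi$ ranges over the $1$-Lipschitz functions from $\mathbb R^k$ to $[-1,1]$.

For $k=1$, constant test functions give $\mu(f,\mathcal D)\ge|\mu^*|$. In general, call $f$ *non-degenerate* if there is no direction along which it is constant. For a regular law, $\mu(f,\mathcal D)>0$ exactly when $f$ is non-degenerate (Appendix B). Positive signal strength thus says that $k$ is the true number of indices.

**Lemma 2 (From prediction to direction).** *Let $\mathcal D$ be a finite average of laws in $\mathcal P(\kappa,M)$, each with signal strength at least $\mu$. Let $v$ be a unit vector, and let $g$ be locally absolutely continuous on lines parallel to $v$. Then, under $\mathcal D$,*
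$$\mu\,|U^\top v|\le\|\partial_vg\|+2\sqrt M\,\|F-g\|.$$

## 3 Algorithm

### 3.1 Overview

As in [4], the algorithm first explores uniformly to estimate the index, and then runs UCB over cells. The difference lies in the first phase.

Fix an accuracy $b$ and a failure probability $\delta\in(0,1/2)$. Exploration is divided into blocks of $m$ rounds, where $m$ is the least integer with
$$m\ge C_*\Big[(d\ell)^{2q+2}+\ell^{k+6}\big(d\,b^{-2}+b^{-k-1}\big)\Big],\qquad \ell=\log\frac m\delta,\qquad q=\Big\lceil \frac{C_k\kappa^2M}{\mu^2}\Big\rceil. \tag{1}$$
We write $\hat{\mathbb E}$ for the average over the current block. The constants $h,\alpha,b_0,C_*,\lambda_i,n_i$ below are fixed in Appendix C.

We also fix a finite subset $\mathcal N$ of the $1$-Lipschitz functions on $\mathbb R^k$ with $|g(0)|\le1$. It is chosen so that every such function is within $h^2(1+|z|^2)$ of a member of $\mathcal N$ at all points $z$. Such a set exists by the Arzelà–Ascoli theorem.

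**Algorithm 1** (`ScoreFree-UCB`).

*Input:* $T,K,d$ and $k,\kappa,M,\sigma,\mu$. Set $\delta=1/T$ and
$$b=\min\big\{b_0,\ \max\{(d/T)^{1/3},\,T^{-1/(k+2)}\}\big\}.$$
If Phase 1 would take more than $T$ rounds, play uniformly throughout.

**Phase 1 (Index estimation).** Pull arms uniformly at random. Each iteration below uses a new block.

1. *Growth.* Start with $W=\{0\}$. For $i=0,\dots,\lceil2\log_2(1/h)\rceil-1$:
   - Let $\pi(x)$ round $P_Wx$ to a finite set of constant size. Define
   $$g_\beta(x)=\sum_{j=0}^q\big\langle\beta_{\pi(x),j},\,(P_W^\perp x)^{\otimes j}\big\rangle.$$
   - Let $g$ minimize $\hat{\mathbb E}(y-g_\beta)^2+\lambda_i\big(\hat{\mathbb E}|\nabla_\perp g_\beta|^2+|\beta|^2\big)$, where $\nabla_\perp$ is the gradient along $W^\perp$.
   - Add the top $\min(n_i,d)$ eigenvectors of $\hat{\mathbb E}[\nabla_\perp g\,\nabla_\perp g^\top]$ to $W$.
2. *Search.* Minimize $\hat{\mathbb E}(y-g(V^\top x))^2$ over $g\in\mathcal N$ and over an $h^2$-net of the orthonormal $k$-frames $V$ in $W$. Call the resulting frame $V_0$; if there is none, take any frame. Put $\Pi=I-V_0V_0^\top$.
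3. *Refinement.* Start with $V=V_0$ and repeat $\lceil C\log(1/b)\rceil$ times:
   - Let $\hat f\in\mathcal N$ minimize $\hat{\mathbb E}(y-\hat f(V^\top x))^2$. Put $\psi=\nabla\big(\hat f*N(0,2h^2I_k)\big)$.
   - Assign $x$ to the cell $z(x)=b\lfloor V^\top x/b\rfloor$, rounding each coordinate. Let $\bar x$ be the mean of the block's pulled arms in that cell.
   - Update $V\leftarrow V+\alpha\hat G$, where $\hat G=\hat{\mathbb E}\big[y\,\Pi(x-\bar x)\,\psi(z(x))^\top\big]$.

**Phase 2 (UCB over cells).** Freeze $V$. If a cell has been pulled $n$ times in this phase, its index is its average reward plus $\sigma\sqrt{2\log(2T^3)/n}$. The index is $+\infty$ if $n=0$. Pull an arm whose cell has the largest index.

**Remark (Running time).** Each growth iteration is a linear solve in at most $Cd^q$ variables, followed by an eigendecomposition. It is run only if $T\ge m$. The nets have constant size. The number of arithmetic operations is therefore $C\cdot\mathrm{poly}(d,K,T)$, with a polynomial of absolute degree. We count one step for evaluating a member of $\mathcal N$ or its smoothed gradient, since these finitely many functions do not depend on $d,K,T$.

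## 4 Regret Analysis

### 4.1 Assumptions

**Assumption 2 (Regular contexts).** Almost surely, $\mathcal D_t\in\mathcal P(\kappa,M)$ for all $t$.

**Assumption 3 (Signal).** Almost surely, $\mu(f,\mathcal D_t)\ge\mu>0$ for all $t$.

**Remark.** In [4], the tail and score bounds are imposed on each coordinate, and $\|\theta_*\|_1=1$. We impose them in every direction and use the Euclidean normalization. For laws with independent coordinates, the coordinatewise bounds imply ours up to constants. Theorem 6 shows that the distinction matters in general.

**Theorem 3 (Main regret bound).** *Under Assumptions 1–3, for $T\ge3$, `ScoreFree-UCB` runs in polynomial time and satisfies*
$$\mathbb ER_T=\tilde{\mathcal O}\Big(T^{\frac{k+1}{k+2}}+d^{1/3}T^{2/3}+d^{2q+2}\Big),\qquad q=\lceil C_k\kappa^2M/\mu^2\rceil.$$

For $k=1$ the leading term is $d^{1/3}T^{2/3}$. For $k\ge2$ the middle term is at most $T^{3/4}+d^3$, so the leading term depends on $d$ only through logarithms. Theorem 3 rests on the following estimate.

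**Theorem 4 (Index estimation).** *Suppose Assumptions 1–3 hold and $b\le b_0$. Phase 1 uses at most $Cm\log(1/b)$ rounds. With probability at least $1-\delta$, it returns a matrix $V$ with singular values in $[1,2]$ such that*
$$F(x)=f_0(\Theta^\top x),\qquad\|V-\Theta\|_F\le Cb,$$
*for some $1$-Lipschitz $f_0$ and some $\Theta$ with the same column space as $U$.*

For $k=1$, the error after $n$ rounds is $\tilde{\mathcal O}(\sqrt{d/n})$ once $n$ exceeds the burn-in. Up to logarithms, this is the rate of linear regression.

**Corollary 5 (Smoothed adversary).** *Let $f$ be non-degenerate and let Assumption 1 hold. Suppose an adaptive adversary chooses $K$ points of the unit ball in each round, and each point is perturbed by $N(0,\varsigma^2I_d)$ with $0<\varsigma\le1$. Then Theorem 3 applies with $\kappa=2$, $M=\varsigma^{-2}$, and a value $\mu>0$ that depends only on $f$ and $\varsigma$.*

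### 4.2 Proof Sketch

Suppose $\|P_W^\perp U\|_{\rm op}\le r$. Once $P_Wx$ is known, the remaining part of the index has scale $r$. A polynomial of degree $q$ therefore predicts $F$ to within $\mathcal O(\kappa r/\sqrt q)$. By Lemma 2, its gradient locates $U$ to within $\mathcal O(\kappa r\sqrt M/(\mu\sqrt q))\le r/2$. The gradient penalty ensures that only a bounded number of directions are added. The search then gives a frame of small constant error.

For the refinement, let $\Gamma=\Theta-V$. Centring within cells removes the unknown level of the link. We show that
$$\langle\hat G,\Gamma\rangle\ge c\|\Gamma\|_F^2-Cb^2,\qquad \|\hat G\|_F\le C(\|\Gamma\|_F+b).$$
Hence the error contracts until it reaches order $b$.

Up to logarithms, exploration costs $m$, discretization costs $Tb$, and UCB costs $\sqrt{Tb^{-k}}$. Our choice of $b$ gives Theorem 3.

## 5 Lower Bounds

We use the continuous learning with errors (CLWE) assumption in the following form.

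**CLWE assumption.** Fix any $a>0$. Let $u$ be uniform on the unit sphere of $\mathbb R^n$, and let $\omega=6\sqrt n$. Consider samples $(x,\vartheta)$ with
$$x\sim N(0,I_n),\qquad \vartheta=\omega u^\top x+e \bmod 2\pi,\qquad e\sim N(0,n^{-2a}).$$
No polynomial-time algorithm distinguishes them, with constant advantage, from samples in which $\vartheta$ is uniform and independent of $x$.

Bruna, Regev, Song and Tang [2] prove that this holds unless a polynomial-time quantum algorithm approximates the shortest independent vectors problem within a polynomial factor.

Let $\mathcal I_d$ be the set of single index instances with two i.i.d. arms, $N(0,1)$ noise, a smooth positive density with $\sqrt2$-sub-Gaussian coordinates, a smooth link, and
$$\|\theta_*\|_1=1,\qquad\max_j\mathbb ES_j^2\le5,\qquad|f|,|f'|\le1,\qquad\mu^*\ge1/8.$$
These instances satisfy the assumptions of [4], whose bound is $\tilde{\mathcal O}(d^2T^{2/3})$ when the density is known.

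**Theorem 6 (The density is needed under coordinatewise bounds).** *Under the CLWE assumption, for any constants $C,c>0$, no $\mathrm{poly}(d,T)$-time policy that is not given the density satisfies $\mathbb ER_T\le Cd^CT^{1-c}$ on $\mathcal I_d$ for all $d,T$. This remains true if the policy receives polynomially many logged contexts.*

A statistical query (SQ) of tolerance $\tau$ returns the mean of a function $g(x,y)\in[-1,1]$ to within $\tau$. It models an average of about $\tau^{-2}$ samples. The next result is unconditional, and concerns estimation of the index.

**Theorem 7 (The degree of the burn-in).** *There is an absolute constant $c>0$ with the following property. For $M\ge4$ and $\mu\le c$, there is an integer $q'\ge cM/\mu^2$ and a family of single index models with $|\theta_*|=1$, rewards in $\{\pm1\}$, law in $\mathcal P(2,M)$, and $\mu^*\ge\mu$. For large $d$, any SQ algorithm of tolerance $2d^{-q'/8}$ that finds a unit vector $\hat\theta$ with $|\hat\theta^\top\theta_*|\ge1/2$, with probability at least $1/2$ on each model, makes at least $e^{c\sqrt d}$ queries.*

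For completeness, we also check that the standard nonparametric lower bound (compare [4, 5]) holds within our class.

**Proposition 8.** *Take two independent $N(0,I_d)$ arms and $N(0,1)$ noise. There is $c_k>0$ such that, for large $T$, every policy has $\mathbb ER_T\ge c_kT^{(k+1)/(k+2)}$ on some instance with signal strength at least $c_k$.*

### 5.1 Proof Sketch

In Theorems 6 and 7, the density oscillates along the hidden direction, and $f'$ oscillates in phase with it. This makes $\mu^*$ large. The score reveals the oscillation, but efficient tests on samples cannot detect it.

For Theorem 6, we spread the hidden direction over many coordinates, so that each coordinate has bounded Fisher information. For Theorem 7, we use amplitude of order $\mu$ and frequency of order $\sqrt M/\mu$. An oscillation of frequency $\omega$ is almost orthogonal to polynomials of degree $c\omega^2$, and a small correction makes it exactly orthogonal.

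## 6 Conclusion and Open Problems

With Fisher information bounded in every direction, an efficient learner attains the optimal regret exponent without a known density, a fixed law, or a non-zero average derivative. With coordinatewise bounds only, the known density cannot be dropped under the CLWE assumption.

Our constants are very large, mainly because of the search step, and the algorithm needs $k$ and bounds on the model parameters. A practical version would be valuable. We have not shown that the factor $d^{1/3}$ is optimal. Laws with hard boundaries, such as the uniform law on a cube, are not covered.

## A Other Related Work

### A.1 Contextual Bandits

Single index bandits have also been studied with arm-specific indices [1, 21] and with low-rank indices [20]. General reductions to regression [11] need no assumption on the contexts. They pay a factor $\sqrt K$ and require an online regression oracle for the model class. Our Phase 2 is the sleeping UCB rule of [19], applied to cells as in [4].

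### A.2 Single and Multi-Index Models

Average derivative and structure-adaptive estimators [12, 13, 14] attain parametric rates in fixed dimension under additional smoothness. They begin by smoothing locally in all $d$ dimensions. The smoothed gradient estimator of [26] uses a known density.

Several of our ingredients have precedents. Using the current index estimate to improve the next gradient estimate is the idea of [13, 14]. Polynomial regression followed by a gradient outer product and a low-dimensional search appears for Gaussian inputs in [7]. Growing a subspace by conditioning on it appears in [6]. See [8] for log-concave inputs and [27] for kernel regression. Centring the covariate given the index is classical [15, 23]. Our contribution is to make these steps work, at the stated rates, for Lipschitz links and unknown adaptive laws with bounded Fisher information.

### A.3 Computational Lower Bounds

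Rejection sampling from CLWE is due to [2]. CLWE has been used to prove hardness of learning periodic links [25] and of estimating scores [24]. Theorem 6 combines these constructions to obtain constant $\mu^*$ and a bound on regret. Theorem 7 uses the hidden-direction method of [9] and the correlation argument of [10].

## B Proofs of the Preliminary Results

**Proof of Lemma 1.** Moments are linear in $p$, and $(\partial_vp)^2/p$ is jointly convex in $(p,\partial_vp)$. This gives convexity.

For (a), both $gp$ and its derivative $(\partial_vg-g\,v^\top S)p$ are integrable on almost every line parallel to $v$. The derivative therefore integrates to zero on those lines.

For (b), the integral is at most $\int|\partial_vp|=\mathbb E|v^\top S|$. ∎

**Proof of Lemma 2.** We may assume that the right side is finite. For a single law, apply Lemma 1(a) to $\phi(U^\top x)(F-g)$. This gives
$$\mathbb E[\phi\,\partial_vF]=\mathbb E[\phi\,\partial_vg]+\mathbb E\big[(F-g)(\phi\,v^\top S-\partial_v\phi)\big]\le\|\partial_vg\|+(\sqrt M+1)\|F-g\|.$$
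Since $\partial_vF=(U^\top v)^\top\nabla f$, the supremum of the left side over $\phi$ is at least $\mu|U^\top v|$. For an average of laws, average these inequalities and use concavity of the square root. ∎

**Positivity of the signal strength, and proof of Corollary 5.** The supremum over $\phi$ is lower semicontinuous in $u$, so its infimum is attained. If it is zero, then $\mathbb E[\phi(Z)u^\top\nabla f(Z)]=0$ for all bounded Lipschitz $\phi$. As $Z$ has a positive density, $u^\top\nabla f=0$ almost everywhere, and $f$ is constant along $u$. The converse is immediate.

In Corollary 5, convexity gives $\mathcal D_t\in\mathcal P(2,\varsigma^{-2})$. The law of $Z$ is $\nu*N(0,\varsigma^2I_k)$ for a probability measure $\nu$ on the unit ball of $\mathbb R^k$. These measures form a weakly compact set, and the supremum over $\phi$ is lower semicontinuous in $(\nu,u)$. Its minimum is therefore attained, and it is positive by the same argument. ∎

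## C Proof of Theorem 4

We first choose $h$ small, then $\alpha$ and $b_0$, and finally $C_*$ large. The constants in the error bounds of Lemmas 10 and 11 do not depend on $h$.

### C.1 High-Probability Events

Within a block, $\mathbb E$ and $\|\cdot\|$ refer to the average law $\bar{\mathcal D}=m^{-1}\sum_t\mathcal D_t$. This law is random, but Lemmas 1 and 2 hold for each of its realizations.

Call an event *typical* if, given the history before the block, it fails with probability at most $Ce^{-\ell}=C\delta/m$. There are at most $C\ell$ blocks, and each uses a bounded number of typical events. By (1), all of them hold with probability at least $1-\delta$.

We use three facts. In each, $g$ is fixed before the block starts.

**(F1)** Let $g(x_t,y_t)$ be vector-valued with $L^\ell$ norm at most $A$. Then $\hat{\mathbb E}g$ is typically within $2e\ell A/\sqrt m$ of the average of its conditional means. This follows from Markov's inequality and Burkholder's inequality [3]: martingale differences in a Hilbert space satisfy $\|\sum\xi_t\|_{L^\ell}\le(\ell-1)(\sum\|\xi_t\|_{L^\ell}^2)^{1/2}$ for $\ell\ge2$. The average conditional mean of $g(x)$ is $\mathbb Eg$, and that of $yg(x)$ is $\mathbb E[Fg]$.

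**(F2)** If $|g(x)|\le H$ and $0<\lambda\le1/H$, then with probability at least $1-e^{-s}$,
$$\hat{\mathbb E}g\le\mathbb Eg+\lambda\,\mathbb Eg^2+s/(\lambda m).$$
This is the supermartingale bound obtained from $e^u\le1+u+u^2$ for $u\le1$.

**(F3)** For unit $v$ and $A_0=4e\kappa^2$, the moment bounds give $\mathbb E_{\mathcal D_t}\exp((v^\top X)^2/A_0)\le2$. Multiply over $t$, apply Markov's inequality, and take a union bound over a $1/4$-net of size $9^d$. Typically, $\|\hat{\mathbb E}xx^\top\|_{\rm op}\le C$.

### C.2 Growth

**Lemma 9.** *Let $r=2^{-i}$. Suppose that $\dim W$ is bounded by a constant and $\|P_W^\perp U\|_{\rm op}\le r$. For suitable $\pi,\lambda_i,n_i$, the enlarged space $W'$ typically satisfies $\|P_{W'}^\perp U\|_{\rm op}\le r/2$.*

*Proof.* Put $\varepsilon=\mu r/(16\sqrt M)$. On the ball of radius $8\kappa^2\dim W/\varepsilon$ in $W$, let $\pi$ round to an $\varepsilon/2$-net. Outside it, let $\pi=0$. The fourth moment bound gives $\|P_WX-\pi(X)\|\le\varepsilon$.

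*Approximation.* Let $\xi=U^\top P_W^\perp X$ and $R=4\kappa r\sqrt{2kq}$. Then $\|\xi\|_{L^{2q}}\le R/4$. For each value of $\pi$, the function $f_\pi(\xi)=f(U^\top\pi+\xi)-f(U^\top\pi)$ is $1$-Lipschitz and vanishes at zero.

Jackson's theorem [22] gives a polynomial $P_\pi$ of degree at most $q$ within $C_kR/q$ of $f_\pi$ on the ball of radius $R$. Outside the ball, Chebyshev's growth bound on lines through the origin gives $|P_\pi(\xi)|\le C_kR(2|\xi|/R)^q$. Hence, everywhere,
$$|P_\pi(\xi)-f_\pi(\xi)|\le C_kR\big(1/q+(2|\xi|/R)^q\big).$$
The $L^2$ norm of the right side is at most $C_kR(1/q+2^{-q})$. By the choice of $q$, this is at most $\varepsilon$.

Thus $g_{\beta^*}=f(U^\top\pi)+P_\pi(\xi)$ belongs to our model and satisfies $\|g_{\beta^*}-F\|\le2\varepsilon$. The polynomials $P_\pi$ are bounded on a fixed ball, so their coefficients are bounded. Since $\|P_W^\perp U\|_{\rm op}\le1$, there is a constant $B$, independent of $d$, with
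$$\mathbb E|\nabla_\perp g_{\beta^*}|^2+2|\beta^*|^2+1\le B.$$
Set $\lambda_i=\varepsilon^2/B$ and $n_i=\lceil5B/\varepsilon^2\rceil$.

*Estimation.* Write $g_\beta=\langle\beta,\Phi\rangle$. Both $|\Phi|$ and $\|\nabla_\perp\Phi\|_F$ have $L^{2\ell}$ norm at most $C(d\ell)^{q/2}$. Apply (F1) to $y\Phi$, to $\Phi\otimes\Phi$, to $\nabla_\perp\Phi\otimes\nabla_\perp\Phi$, and to the Gram matrix of $\nabla_\perp\Phi$. Each deviation is at most $C\ell(d\ell)^q/\sqrt m\le C/\sqrt{C_*}$.

For large $C_*$, two bounds therefore hold for every $\beta$. First, after dropping terms independent of $\beta$, the objective is within $\frac{\lambda_i}2(1+|\beta|^2)$ of its population version. Second, the empirical gradient outer product is within $\varepsilon^2|\beta|^2/(10B)$ of its population version in operator norm.

Comparing the minimizer $g=g_{\hat\beta}$ with $g_{\beta^*}$ gives
$$\|g-F\|^2+\lambda_i\mathbb E|\nabla_\perp g|^2+\tfrac{\lambda_i}2|\hat\beta|^2\le4\varepsilon^2+\lambda_iB=5\varepsilon^2.$$
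So $H=\mathbb E[\nabla_\perp g\nabla_\perp g^\top]$ has trace at most $5B$, and its empirical version $\hat H$ satisfies $\|\hat H-H\|_{\rm op}\le\varepsilon^2$. By Weyl's inequality, all eigenvalues of $\hat H$ after the first $n_i$ are at most $2\varepsilon^2$.

Every unit vector $v\perp W'$ therefore has $\|\partial_vg\|^2\le3\varepsilon^2$. Along $v$, the function $g$ is a polynomial. Lemma 2 gives
$$\mu|U^\top v|\le\sqrt3\,\varepsilon+2\sqrt{5M}\,\varepsilon\le\mu r/2.\qquad∎$$

By induction, the growth step ends with a space $W$ of bounded dimension and $\|P_W^\perp U\|_{\rm op}\le h^2$.

### C.3 Search

**Lemma 10.** *Typically, $V_0^\top U$ has singular values at least $1/2$. Moreover, $\Theta=U(V_0^\top U)^{-1}$ and $f_0(z)=F(V_0z)$ satisfy*
$$F(x)=f_0(\Theta^\top x),\qquad V_0^\top\Theta=I,\qquad\|\Theta-V_0\|_F\le C_0h^2,$$
*for a constant $C_0\ge1$.*

*Proof.* The polar factor of $P_WU$ is a frame in $W$ within $2h^2$ of $U$ in operator norm. So some candidate pair predicts $F$ to within $Ch^2$.

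By (F1), the loss $\hat{\mathbb E}(g^2-2yg)$ of every candidate is typically within $h^4$ of its population value. The selected predictor therefore also has error at most $Ch^2$.

This predictor is constant along every $v\perp V_0$. Lemma 2 gives $\|\Pi U\|_{\rm op}\le Ch^2$, which implies the singular value bound for small $h$. The remaining claims follow from $U^\top V_0\Theta^\top=U^\top$ and $\Theta-V_0=\Pi\Theta$. ∎

### C.4 Refinement

Consider one iteration. Put $\Gamma=\Theta-V$, $\rho=\|\Gamma\|_F$ and $\tau=\rho+b$. We maintain
$$V_0^\top V=I,\qquad\rho\le C_0h^2,\qquad b\le h^2. \tag{2}$$
For small $h$, this gives $\|V-V_0\|_{\rm op}\le1$. Translating $x$ by $V_0s$ adds $s$ to both $V^\top x$ and $\Theta^\top x$, and leaves $\Gamma^\top x$ unchanged.

Since $\|f_0(V^\top X)-F\|\le C\rho$, the loss comparison in Lemma 10 shows that typically
$$\|(\hat f-f_0)(V^\top X)\|\le Ch^2. \tag{3}$$

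Let $X,X'\sim\bar{\mathcal D}$ lie in the same cell $z$ and be independent given that cell. Put $w=\Gamma^\top(X-X')$ and
$$\mathcal C(\psi)=\mathbb E\big[(F(X)-F(X'))\,\psi(z)^\top w\big].$$
We will use the bounds
$$\|w\|_{L^4}\le C\rho,\qquad\|\Theta^\top X-z\|_{L^4}\le C\tau,\qquad|F(X)-F(X')|\le|w|+\sqrt k\,b. \tag{4}$$

**Lemma 11 (Population drift).** *Let $c_1=\mu^4/(4096M)$. For small $h$, conditions (2) and (3) imply $\mathcal C(\psi)\ge4c_1\rho^2-Cb^2$.*

*Proof.* Let $\xi\sim N(0,I_k)$, and define
$$f_h=f_0*N(0,h^2I),\qquad\gamma=\nabla f_h,\qquad\psi_0=\mathbb E_\xi\,\gamma(\cdot-h\xi)=\nabla\big(f_0*N(0,2h^2I)\big).$$
The functions $\psi,\psi_0,\gamma$ have norm at most $1$ and are $1/h$-Lipschitz.

*Step 1: replacing $\psi$ by $\psi_0$.* Put $e=\hat f-f_0$ and $Z=V^\top X$. Since $e$ is $2$-Lipschitz,
$$|e(Z+s)|\le|e(Z)|+\min\{|e(Z+s)|,2|s|\}.$$
Apply Lemma 1(b) to the bounded last term and use (3). This gives
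$$\mathbb E|e(Z+s)|\le2\,\mathbb E|e(Z)|+2\sqrt M|s|^2\le C(h^2+|s|^2).$$
Now $(\psi-\psi_0)(Z)=\mathbb E_\xi[e(Z+\sqrt2h\xi)\,\xi]/(\sqrt2h)$, so its $L^1$ norm is at most $Ch$. It is bounded by $2$, so its $L^2$ norm is at most $C\sqrt h$. Replacing $Z$ by $z$ adds at most $Cb/h\le Ch$. By (4),
$$|\mathcal C(\psi)-\mathcal C(\psi_0)|\le C\tau\rho\sqrt h.$$

*Step 2: moving one smoothing onto the link.* Let $\nu,\nu'$ be positive measures with masses $a,a'$. Then
$$\frac{\nu\otimes\nu}a-\frac{\nu'\otimes\nu'}{a'}=(\nu-\nu')\otimes\frac\nu a+\frac{\nu'}{a'}\otimes\Big(\frac{a'}a\nu-\nu'\Big).$$
The variation norm of this measure is at most three times that of $\nu-\nu'$.

For $s\in b\mathbb Z^k$, translation by $V_0s$ permutes the cells. Sum the last bound over cells and use Lemma 1(b). The laws of $(X,X')$ and $(X+V_0s,X'+V_0s)$ then differ by at most $3\sqrt M|s|$ in variation norm.

Consider the function $(F(X)-F(X'))\,\gamma(z-s)^\top w$. It is bounded by $(|w|+\sqrt kb)|w|$, and this bound is unchanged by the translation. Cauchy–Schwarz gives
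$$\mathbb E\big[(F(X)-F(X'))\gamma(z-s)^\top w\big]\ge\mathbb E\big[(f_0(\Theta^\top X+s)-f_0(\Theta^\top X'+s))\gamma(z)^\top w\big]-C\tau\rho\sqrt{|s|}.$$

Take $s$ to be $h\xi$, rounded towards zero to the lattice. Undoing the rounding costs $C\tau\rho b/h$ on the left and $Cb\rho$ on the right. Averaging over $\xi$ gives
$$\mathcal C(\psi_0)\ge\mathbb E\big[(f_h(\Theta^\top X)-f_h(\Theta^\top X'))\gamma(z)^\top w\big]-C\rho(\tau\sqrt h+b).$$
Expand $f_h$ to first order at $z$. By (4), the remainder contributes at most $C\tau^2\rho/h\le C\tau\rho h$. Also $|\Theta^\top(X-X')-w|\le\sqrt kb$. Together with Step 1, this yields
$$\mathcal C(\psi)\ge\mathbb E(\gamma(z)^\top w)^2-C\rho(\tau\sqrt h+b). \tag{5}$$

*Step 3: bounding the square from below.* For a unit vector $u\in\mathbb R^k$, apply Lemma 2 with $v=V_0u$ and $g=f_h(\Theta^\top x)$. This gives
$$\mu/2\le\|u^\top\gamma(\Theta^\top X)\|+2h\sqrt{kM}.$$
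Replacing $\Theta^\top X$ by $z$ costs at most $C\tau/h\le Ch$. So $\|u^\top\gamma(z)\|\ge\mu/4$ for small $h$. Applying this to each row of $\Gamma$ gives
$$\mathbb E|\Gamma\gamma(z)|^2\ge\mu^2\rho^2/16.$$

Put $\tilde\Gamma=\Gamma-V_0V^\top\Gamma$. By (2),
$$V^\top\tilde\Gamma=0,\qquad\Gamma^\top\tilde\Gamma=\Gamma^\top\Gamma,\qquad\|\tilde\Gamma\|_F\le2\rho.$$
In particular, $z$ is constant along each column of $\tilde\Gamma$.

Let $\zeta=\gamma(z)^\top\Gamma^\top(X-\mathbb E[X\mid z])$. Apply Lemma 1(a) to $\zeta\gamma_j(z)$ along column $j$ of $\tilde\Gamma$, and sum over $j$:
$$\mathbb E|\Gamma\gamma(z)|^2=\mathbb E\big[\zeta\,\gamma(z)^\top\tilde\Gamma^\top S\big]\le2\rho\sqrt M\,\|\zeta\|.$$
Hence
$$\mathbb E(\gamma(z)^\top w)^2=2\|\zeta\|^2\ge\frac{\mu^4\rho^2}{512M}=8c_1\rho^2.$$
Insert this in (5), take $h$ small, and use $Cb\rho\le c_1\rho^2+C'b^2$. ∎

From now on $h$ is fixed. Since $\mathcal N$ is finite, a union bound lets us treat $\psi$ as fixed in the concentration arguments.

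Take $R=C\sqrt\ell$, with $C$ large enough that $R^2\ge A_0\ell$ and the set
$$\mathcal G=\{x:|V^\top x|\le R,\ |\Gamma^\top x|\le\rho R\}$$
has probability at least $1-e^{-2\ell}$ under every $\mathcal D_t$. Typically, all pulled arms in the block lie in $\mathcal G$.

For $\Delta\le2$, consider the grid of side $\Delta$ for $V^\top x$. At most $N_\Delta=C\ell^{k/2}\Delta^{-k}$ of its cells meet the ball of radius $R$. Let $\hat P_\Delta$ replace each sample value by its cell average. This is an orthogonal projection for the norm $\|g\|_m=(\hat{\mathbb E}g^2)^{1/2}$.

Write $y=f_0(z)+a_1+\eta$, where $a_1=F(x)-f_0(z)$ satisfies $|a_1|\le|\Gamma^\top x|+\sqrt kb$. The term $f_0(z)$ is constant on cells, so it contributes nothing to $\hat G$. Let $\hat G_1$ and $\hat G_\eta$ be the contributions of the other two terms.

**Lemma 12 (Signal).** *Typically, $\|\hat G_1\|_F\le C\tau$ and $\langle\hat G_1,\Gamma\rangle\ge c_1\rho^2-Cb^2$.*

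*Proof.* By (F3), $\|a_1\|_m\le C\tau$. Centring within cells can only decrease second moments. Cauchy–Schwarz and (F3) now give the first claim.

Put $a_2=\psi(z)^\top\Gamma^\top x$. Let $\mathcal V(g)=\min_A\mathbb E(g-A)^2$, where $A$ ranges over functions that are constant on cells. Let $\hat{\mathcal V}$ be its empirical version. Polarization gives
$$\langle\hat G_1,\Gamma\rangle=\tfrac14\big[\hat{\mathcal V}(a_1+a_2)-\hat{\mathcal V}(a_1-a_2)\big],\qquad\tfrac12\mathcal C(\psi)=\tfrac14\big[\mathcal V(a_1+a_2)-\mathcal V(a_1-a_2)\big].$$

On $\mathcal G$, the functions $g=a_1\pm a_2$ are bounded by $H=C\tau\sqrt\ell$. Apply (F2) to $\pm(g-A)^2\mathbf 1_{\mathcal G}$ with $\lambda=\sqrt{N_b\ell/m}/(4H^2)$. Take a union bound over the functions $A$ with values in a grid of spacing $H/m$ in $[-H,H]$. There are at most $e^{CN_b\ell}$ of them on the relevant cells. Uniformly over $|A|\le H$, the deviation is at most $CH^2\sqrt{N_b\ell/m}$.

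With the indicator present, both minima are attained at some $|A|\le H$. Removing the indicator changes the population minimum by at most $\mathbb E[(|g|+H)^2\mathbf 1_{\mathcal G^c}]\le CH^2e^{-\ell}$. By (1),
$$\big|\langle\hat G_1,\Gamma\rangle-\tfrac12\mathcal C(\psi)\big|\le C\tau^2/\sqrt{C_*}\le c_1(\rho^2+b^2).$$
Lemma 11 completes the proof. ∎

**Lemma 13 (Noise under an adaptive adversary).** *Typically, $\|\hat G_\eta\|_F\le Cb$.*

*Proof.* Take a $1/2$-net, of size at most $5^d$, of the unit vectors orthogonal to $V_0$. For $v$ in the net and $j\le k$, put $g=v^\top x$ and $\nu=\eta\,\psi_j(z)$. It suffices to show that $|\hat{\mathbb E}[\nu(g-\hat P_bg)]|\le Cb$ for all such $v$ and $j$.

The process $\exp(\lambda\sum\nu_tg_t-\frac12\lambda^2\sigma^2\sum g_t^2)$ is a supermartingale. Take $\lambda=\pm\sqrt{(d+\ell)/m}$, and use (F3) and a union bound. This gives
$$|\hat{\mathbb E}[\nu g]|\le C\sqrt{(d+\ell)/m}\le Cb.$$

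For the other term, use the nested grids of sides $\Delta=b,2b,\dots,\Delta_*$, where $1\le\Delta_*<2$. Apply Azuma's inequality to the first $n$ visits to each cell, with a union bound over scales, cells and $n$. Typically,
$$\|\hat P_\Delta\nu\|_m^2\le C\ell N_\Delta/m. \tag{6}$$
We claim that also, for all $v$ in the net and all $\Delta<\Delta_*$,
$$\|(\hat P_\Delta-\hat P_{2\Delta})g\|_m^2\le C\ell\Delta+C\ell^2(N_\Delta+d)/m. \tag{7}$$

Let $g^R$ be $g$ clipped to $[-R,R]$. By (F3),
$$\mathbb E_{\mathcal D_t}e^{(g-g^R)^2/A_0}\le1+2e^{-R^2/A_0}\le1+2/m.$$
So typically $\|g-g^R\|_m^2\le C(d+\ell)/m$ throughout the net. It remains to prove (7) for $g^R$.

*Population means.* For a cell $Q$ of side $\Delta$, let $e(Q)=\mathbb E[g^R\mid Q]$, and let $p$ be the density of $\bar{\mathcal D}$. Since $v\perp V_0$, translation by $V_0s$ leaves $g^R$ unchanged. For $s\in\Delta\mathbb Z^k$, it follows that
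$$\bar{\mathcal D}(Q)\,|e(Q)-e(Q+s)|\le2R\int_{V^\top x\in Q}|p(x)-p(x+V_0s)|\,dx.$$
On each cell of side $2\Delta$, let $A'$ equal the value of $e$ on its lowest subcell. Sum the last display over $Q$ and $s\in\{0,-\Delta\}^k$. Lemma 1(b) and $|e-A'|\le2R$ give
$$\|e-A'\|^2\le CR^2\Delta.$$

*Empirical means.* Since $A'$ is constant on the larger cells,
$$\|(\hat P_\Delta-\hat P_{2\Delta})g^R\|_m^2\le\|\hat P_\Delta g^R-A'\|_m^2=\max_A\hat{\mathbb E}\big[2A(g^R-A')-A^2\big].$$
Here $A$ is constant on cells of side $\Delta$, is bounded by $2R$, and vanishes outside the $N_\Delta$ relevant cells.

The integrand is bounded by $6R|A|$. Apply (F2) with $\lambda=1/(72R^2)$. Take a union bound over $v$, and over grids of spacing $1/m$ for the values of both $A$ and $A'$. The resulting inequality is uniform, so it applies to our random $A'$. It bounds the last maximum by
$$\max_A\mathbb E\big[2A(e-A')-A^2/2\big]+\frac{C\ell^2(N_\Delta+d)}m\le2\|e-A'\|^2+\frac{C\ell^2(N_\Delta+d)}m.$$
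This proves (7).

Finally, telescope over the scales:
$$|\hat{\mathbb E}[\nu\hat P_bg]|\le\|\hat P_{\Delta_*}\nu\|_m\|g\|_m+\sum_{\Delta<\Delta_*}\|\hat P_\Delta\nu\|_m\,\|(\hat P_\Delta-\hat P_{2\Delta})g\|_m.$$
The first term is at most $Cb$ by (6), (F3) and (1). By (6), (7) and (1), each summand is at most
$$C\ell^{1+k/4}\sqrt{b^{1-k}/m}+C\ell^{3/2}(N_b+d)/m\le Cb/\ell.$$
There are at most $C\ell$ scales. ∎

**Proof of Theorem 4.** Lemmas 12 and 13 give
$$\langle\hat G,\Gamma\rangle\ge c_1\rho^2/2-Cb^2,\qquad\|\hat G\|_F^2\le C_1(\rho^2+b^2),$$
where we may take $C_1\ge1$. Set $\alpha=c_1/(2C_1)$ and $c_2=\alpha c_1/2$. The next error satisfies
$$\|\Gamma-\alpha\hat G\|_F^2\le(1-c_2)\rho^2+C_2b^2.$$
Choose $b_0=h^2\min\{1,\sqrt{c_2/C_2}\}$. Since $V_0^\top\hat G=0$, condition (2) is preserved. After $\lceil(2/c_2)\log(1/b)\rceil$ iterations, $\rho\le Cb$. The singular value bounds follow from $V_0^\top V=I$ and $\|V-V_0\|_{\rm op}\le1$. ∎

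## D Proof of Theorem 3

Put $L=\log(3KT)$. For a non-negative function $g$, the conditional mean of $\max_ag(x_{t,a})$ is at most $K\,\mathbb E_{\mathcal D_t}g$. The regret of a round is at most $2\max_a|U^\top x_{t,a}|$. Using moments of order $L$, its $L^2$ norm is at most $C\sqrt L$.

**Phase 1.** By (1) and the choice of $b$, the expected cost is at most
$$Cm\log(1/b)\sqrt L=\tilde{\mathcal O}\big(d^{2q+2}+d^{1/3}T^{2/3}+T^{(k+1)/(k+2)}\big).$$
This also covers the case in which the algorithm plays uniformly throughout.

**Phase 2.** Suppose Phase 1 succeeds. The matrices $V$ and $\Theta$ are then fixed. With probability at least $1-1/T$, every later arm satisfies
$$|V^\top x|\le C\sqrt L,\qquad|F(x)-f_0(z(x))|\le b':=Cb\sqrt L.$$
So only $N\le C(\sqrt L/b)^k$ cells occur.

Number the cells in order of their first pull. By Azuma's inequality, with probability at least $1-1/T$, the average noise in the first $n$ pulls of each cell has absolute value at most $r_n=\sigma\sqrt{2\log(2T^3)/n}$, for every $n$.

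Suppose the chosen cell has been pulled $n\ge1$ times. Its index is at least that of the best arm's cell, which is at least $\max_aF(x_{t,a})-2b'$. Its index is also at most $F(x_t)+2r_n+2b'$. The regret of the round is therefore at most $2r_n+4b'$.

First pulls cost at most $CN\sqrt L$ in total. Summing over rounds and applying Cauchy–Schwarz bounds the regret of Phase 2 by
$$CN\sqrt L+C\sqrt{NTL}+4Tb'=\tilde{\mathcal O}\big(T^{(k+1)/(k+2)}+d^{1/3}T^{2/3}\big).$$
The exceptional events have total probability at most $3/T$. By Cauchy–Schwarz, they add at most $C\sqrt{TL}$ to the expected regret. ∎

## E Proof of Theorem 6

### E.1 The Hard Instance

Let $d=n^2$. Given CLWE samples in dimension $n$, append independent standard Gaussian coordinates and apply one uniformly random rotation. The hidden direction $u$ is now uniform on the unit sphere of $\mathbb R^d$. With probability $1-o(1)$,
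$$\|u\|_1\ge\sqrt d/2,\qquad\omega\|u\|_\infty\le1.$$
The second bound holds because $\|u\|_\infty=\mathcal O(\sqrt{\log d/d})$ with that probability.

Let $\varphi_d$ be the standard Gaussian density and $\varepsilon=1/(\omega\sqrt d)$. Define
$$p(x)\propto\varphi_d(x)\big(1+\tfrac12\cos(\omega u^\top x)\big),\qquad\theta_*=\frac u{\|u\|_1},\qquad f(z)=\varepsilon\sin(\omega\|u\|_1z).$$
The normalizing constant is $1+\frac12e^{-\omega^2/2}$, so $p\le\frac32\varphi_d$. The instance lies in $\mathcal I_d$:

- Since $p$ is even, $\mathbb Ee^{\lambda X_j}=\mathbb E\cosh(\lambda X_j)\le1+\frac32(e^{\lambda^2/2}-1)\le e^{\lambda^2}$.
- Since $|S_j(x)|\le|x_j|+\omega|u_j|$, we have $\mathbb ES_j^2\le5$.
- We have $|f|,|f'|\le1$ and $\mu^*=(\|u\|_1/\sqrt d)\,\mathbb E\cos(\omega u^\top X)\ge\frac12\cdot\frac14$.

### E.2 The Reduction

Suppose a policy as in the theorem exists. Take $T=\lceil(d^{C+1}/\varepsilon)^{1/c}\rceil$. This is polynomial in $n$, and the regret bound is $o(\varepsilon T)$.

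Accept each sample $(x,\vartheta)$ with probability $(2+\cos\vartheta)/3$. Use the accepted vectors as logged contexts and as arms, keeping their phases $\vartheta$ hidden from the policy. When the policy pulls an arm with phase $\vartheta$, return $\varepsilon\sin\vartheta+N(0,1)$. Compute
$$\Lambda=\frac1{2T}\sum_{t=1}^T\Big(\max_{j\in\{1,2\}}\sin\vartheta_{t,j}-\sin\vartheta_{t,a_t}\Big)\in[0,1].$$
The simulation needs $n'=\mathrm{poly}(n)$ accepted samples, and $6n'$ draws suffice with probability $1-o(1)$. Choose the exponent $a$ in the CLWE assumption so that $n'n^{-a}\to0$.

*Planted case.* If the phase errors $e$ were zero, the simulation would be exactly the instance above, with $\Lambda=R_T/(2\varepsilon T)$. A phase error changes the acceptance probability, the reward law in total variation, and the sine by $\mathcal O(|e|)$ each. Coupling the two simulations gives $\mathbb E\Lambda=o(1)$.

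*Null case.* The accepted phases are i.i.d. with density proportional to $2+\cos\vartheta$, and are independent of all contexts. So $a_t$ is independent of the two current phases. Hence
$$\mathbb E\Lambda=\tfrac14\mathbb E|\sin\vartheta-\sin\vartheta'|+o(1),$$
where $\vartheta'$ is an independent copy of $\vartheta$. This is bounded away from zero.

Answering "null" with probability $\Lambda$ distinguishes the two cases with constant advantage. This contradicts the CLWE assumption. ∎

## F Proof of Theorem 7

Put $\omega=\sqrt M/(100\mu)$ and $q'=\lfloor\omega^2/128\rfloor$. Since $\mu\le c$, we may take $\omega$ larger than any fixed absolute constant.

### F.1 Matching Moments

Let $H_j$ be the physicists' Hermite polynomials. Let $c_j$ be the Taylor coefficients of $\exp(-\omega^2/2+i\omega s+s^2/4)$ at $s=0$. Define
$$\chi(z)=\sqrt2\sum_{j\le q'}c_jH_j(z)e^{-z^2/2},\qquad E_\omega(z)=e^{i\omega z}-\chi(z).$$
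For $Z\sim N(0,1)$,
$$\mathbb E[\chi(Z)e^{sZ}]=e^{s^2/4}\sum_{j\le q'}c_js^j.$$
This agrees with $\mathbb Ee^{(s+i\omega)Z}$ up to order $q'$ in $s$. So $E_\omega$ is orthogonal, under $N(0,1)$, to all polynomials of degree at most $q'$.

Cauchy's estimate on $|s|=\omega/4$ gives $|c_j|\le e^{-\omega^2/5}(4/\omega)^j$. By [16], $|H_j(z)|e^{-z^2/2}\le\sqrt{2^jj!}$, which is at most $(\omega/8)^j$ for $j\le q'$. Also
$$(H_je^{-z^2/2})'=(jH_{j-1}-\tfrac12H_{j+1})e^{-z^2/2},$$
which is bounded by $\sqrt{2(j+1)}\sqrt{2^jj!}$. Summing over $j$ gives $|\chi|+|\chi'|=\mathcal O(e^{-\omega^2/5})$.

Define $E_{2\omega}$ in the same way, with the same $q'$. It has the same properties.

### F.2 The Hard Instance

Let $A=8\mu$, and set
$$g_1=A\operatorname{Im}E_\omega,\qquad g_2=-\frac{\operatorname{Re}E_\omega}{2\omega}-\frac{A\operatorname{Im}E_{2\omega}}{4\omega},\qquad f=\frac{g_2}{1+g_1}.$$
For a unit vector $u=\theta_*$, take the density $\varphi_d(x)(1+g_1(u^\top x))$. Let $y\in\{\pm1\}$ have conditional mean $f(u^\top x)$.

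We have $|g_1|\le1/2$ and $|g_1'|\le2A\omega=0.16\sqrt M$. The moment condition therefore holds with $\kappa=2$. The Fisher information in any direction is at most $3+2(0.32)^2M\le M$.

Without the corrections $\chi$, the link would be exactly $-\cos(\omega z)/(2\omega)$. The corrections change $f$ and $f'$ by $\mathcal O(\omega e^{-\omega^2/5})$. Thus $|f|,|f'|\le1$, and
$$\mu^*=A/4+\mathcal O(\omega e^{-\omega^2/5})\ge\mu,$$
where we used $\mu\ge1/(50\omega)$.

### F.3 Counting Queries

Take as reference the law under which $x\sim N(0,I_d)$ and $y$ is an independent uniform sign. The likelihood ratio of model $u$ is $1+G_u$, where $G_u=g_1(u^\top x)+yg_2(u^\top x)$. The Hermite expansions of $g_1$ and $g_2$ start above degree $q'$. Hence
$$\|G_u\|\le1,\qquad|\langle G_u,G_{u'}\rangle|\le|u^\top u'|^{q'}.$$

For large $d$, a random choice gives a set $\mathcal U$ of $\lceil e^{\sqrt d/8}\rceil$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value.

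Let $\tau=2d^{-q'/8}$. Suppose the mean of a query differs from its reference mean by more than $\tau$ for $n$ members of $\mathcal U$. Sum the corresponding functions $G_u$ with suitable signs. Cauchy–Schwarz gives $n^2\tau^2\le n+n^2\tau^2/4$, so $n\le d^{q'/4}$. The same argument shows that a unit vector $\hat\theta$ has $|\hat\theta^\top u|\ge1/2$ for at most eight members of $\mathcal U$.

Let the oracle return the reference mean whenever the tolerance permits. For uniform $u\in\mathcal U$, an algorithm with $Q$ queries succeeds with probability at most $(Qd^{q'/4}+8)/|\mathcal U|$. The theorem follows. ∎

## G Proof of Proposition 8

Reveal $U$ to the learner, and let $\varepsilon=T^{-1/(k+2)}$. Place $N\ge c_k\varepsilon^{-k}$ disjoint open balls of radius $\varepsilon$, with centres $z_j$, in $[0,1]^k$. For $\beta\in\{\pm1\}^N$, put
$$f_\beta(z)=\operatorname{dist}(z,[-1,1]^k)+\sum_j\beta_j(\varepsilon-|z-z_j|)_+.$$
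This function is $1$-Lipschitz, and its first term is non-degenerate. By Lemma 1(a), the bumps change the signal strength by at most $2\varepsilon$. So the signal strength is at least $c_k$ for large $T$.

Let $A_{t,j}$ be the event that, in round $t$, the first arm's index is within $\varepsilon/2$ of $z_j$ and the second arm's index lies in $[-1,0]^k$. These events are disjoint in $j$, independent of the past, and have probability at least $c_k\varepsilon^k$. On $A_{t,j}$, the sign $\beta_j$ determines the better arm, and a mistake costs at least $\varepsilon/2$.

Flipping $\beta_j$ changes the law of the history by at most $C_kT\varepsilon^{k+2}=C_k$ in KL divergence. By the Bretagnolle–Huber inequality, for uniform $\beta$ a mistake has probability at least $c_k$ given $A_{t,j}$. Summing over $t$ and $j$ gives average regret at least $c_kT\varepsilon$. ∎
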